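# Selective Verification with Recurring States: A Missing-Mass Law for Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit with selectively verified feedback chooses an action, sees a diagnostic state, and may then buy a trusted outcome. That outcome is informative only on an unknown set of states of mass $\rho$. For rank-$d$ signed-coordinate signals of size $\Delta$, Wu found the audit scale $d\tau^\star/\Delta^2$ for structured reliability and $d(\tau^\star)^2/\Delta^2$ when states almost never repeat, where $\tau^\star$ is a fractional hitting number. We ask how much recurrence is needed to pass from one scale to the other. When the reliable set has no known structure, the answer for every state law is given by the expected Good–Turing missing mass $\mathsf m$. At every feasible horizon $T$, the audit scale is

$$
\frac d{\Delta^2}\left[\tau^\star+\frac{\mathsf m\big(\Theta(T\Delta^2/d)\big)^2}{\rho^2}\right]\log\frac1\delta
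$$

for error probability $\delta$, with universal constants. We also characterize the feasible horizons. For uniform states and budgets polynomially between the two scales, we find the minimax regret with its exact leading constant. Choosing actions before states then multiplies long-horizon regret by $(d+1)/2$.

## 1 Introduction

Trusted evaluation of an AI configuration is expensive, and it may distinguish configurations on only a few kinds of request. Wu [1] models this by an unknown reliable set of diagnostic states and a hard cap on audits. A short dictionary of candidate sets gives an audit scale linear in $\tau^\star$, up to logarithms. The class of all $k$-subsets of $L$ uniform states gives a quadratic scale, provided $L\ge8T^2$.

The second result assumes that states essentially never recur. Recurrence gives the learner another resource, since it can wait for a state that has already produced promising outcomes. We ask how many audits this waiting saves.

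For example, suppose that states are request topics with a long-tailed frequency law. A common topic can be tested individually, whereas rare topics can only be pooled. We show that the quadratic cost is paid only on the mass missed by a sample of size about $T\Delta^2/d$.

Our contributions are:

- We prove matching bounds on the minimax error exponent, up to constant factors in the two budgets, for every state law. The policy obeys a pathwise audit cap, and the converse covers all adaptive policies.
- For uniform states, we weaken the condition for the quadratic lower bound from $L\ge8T^2$ to $L\ge T\Delta^2/d$. A horizon longer by a factor of order $\log\tau^\star$ already permits the linear scale.
- Inside this transition, we determine the exact first-order minimax regret and the exact cost of action-before-state timing.

## 2 Related work

**Selective verification and sampling.** The protocol, signal family, hitting number, and comparison with a fair-outcome null law come from Wu [1]. The exact regret coefficient in [1] concerns noiseless outcomes. Camilleri et al. [2] characterize the tradeoff between labels and stream length for linear best-arm identification through an experimental design. Their upper bound has logarithmic factors, including one in the number of alternatives. Russac et al. [3] compare actions chosen before and after a subpopulation is revealed, asymptotically in the confidence level.

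**Mixtures of coins.** Sequential likelihood tests [4] find a rare biased coin at a cost linear in its inverse frequency [5, 6]. Lee and Valiant [7] obtain tight bounds for estimating that frequency. They also give a linear program that is optimal up to constants under a common cap on flips per coin. Our linear term, and the early abandonment of unpromising states, come from this line of work. Here the learner cannot request a coin, and different coins recur at different rates. Castro and Tánczos [8] study another obstacle to repeated measurement, namely a moving support.

**Sparse detection.** Our product statistic is the likelihood ratio of a sparse mixture. The curve in Theorem 3 is a compound-Poisson version of the Ingster–Donoho–Jin boundary [9, 10], whose large-deviation form is developed by Kotekal [11]. Exponentially weighted sums and priors also govern heteroscedastic detection in Chhor, Mukherjee, and Sen [12]. These papers take the observations as given. We allow adaptive choices of both actions and audits, under separate budgets.

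## 3 Problem formulation

### 3.1 Protocol and objective

Fix $d\ge1$ and $0<\Delta\le1/4$. In each of $T$ rounds, the learner chooses $X_t=(I_t,A_t)\in[d]\times\{\pm1\}$ and then sees an independent state $S_t\sim\mu$. The law $\mu$ is known and has full support on a finite set. The learner may then audit, at most $M$ times in total on every path. In environment $(C,J,\theta)$, an audit reveals a fresh outcome

$$
Y_t\sim\operatorname{Bern}\left(\tfrac12+\Delta\theta A_t\mathbf 1\{I_t=J,\ S_t\in C\}\right).
$$

The target is $f(i,a)=\frac12+\mu(C)\Delta\theta a\mathbf 1\{i=J\}$, and regret is $R_T=\sum_t[f(J,\theta)-f(X_t)]$. Write $R_T^\star$ for the minimax expected regret. Write $\varepsilon^\star$ for the minimax probability that a final recommendation differs from $(J,\theta)$.

### 3.2 Unrestricted reliability and missing mass

Fix a known $\rho>0$ and a known set $\mathcal S_0$ of candidate states. Each candidate has mass at most $\rho$, and $\mu(\mathcal S_0)\ge\rho$. The reliability class is

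$$
\mathcal C=\Big\{C\subseteq\mathcal S_0:\ \rho\le\mu(C)<\rho+\max_{s\in C}\mu(s)\Big\}.
$$

The slack is needed because a general law may have no set of mass exactly $\rho$. For the uniform law on $\mathcal S_0=[L]$ and $\rho=k/L$, this is exactly Wu's *diffuse class* of all $k$-subsets. Every suboptimal action has gap between $\rho\Delta$ and $4\rho\Delta$.

The fractional hitting number $\tau^\star$ is the least total nonnegative weight on states that gives weight at least one to every $C\in\mathcal C$. Define

$$
\mathsf m(v)=\sum_{s\in\mathcal S_0}\mu(s)e^{-v\mu(s)},\qquad \tau(v)=\frac{\mathsf m(v)}\rho,\qquad \tau_0=\tau(0)\ge1 .
$$

Thus $\mathsf m(v)$ is the expected candidate mass absent from a sample of size $\operatorname{Poi}(v)$, the missing mass of Good [13]. Appendix A.3 shows that $\tau_0/3\le\tau^\star\le\tau_0$.

We normalize the two budgets and define the rate

$$
n=\frac{M\Delta^2}d,\qquad N=\frac{T\Delta^2}d,\qquad
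\mathcal I(n,v)=\min\left\{\frac n{\tau_0+\tau(v)^2},\ \frac{\rho v}{1+\tau(v)}\right\}.
$$

The symbols $c$ and $K$ denote positive universal constants that may change between occurrences.

## 4 Selective verification by state tracking

### 4.1 Probes and tracking probabilities

The policy tests one action at a time. It draws a random set of states in advance and follows them as they recur.

Given an exposure $v>0$ and a target exponent $\lambda>0$, put $\bar\tau=1+\tau(v)$. For $s\in\mathcal S_0$, let

$$
r_s=v\mu(s),\qquad w_s=\frac{3\lambda\mu(s)}\rho,\qquad \gamma_s=\frac18\max\left\{\frac1{\tau_0},\frac{e^{-r_s}}{\bar\tau}\right\}.
$$

A *probe* of $s$ starts with $Z_s=1$. It audits each visit to $s$ and multiplies $Z_s$ by $1+2\Delta(2Y-1)$. It closes permanently once $Z_s$ leaves the interval $(e^{-w_s-2},\,e^{w_s+2}/\gamma_s)$. Its score is

$$
W_s=1-\gamma_s+\gamma_sZ_s .
$$

Let $G_s$ be the mean of $1/W_s$ when the probe is offered $\operatorname{Poi}(6r_s/\Delta^2)$ visits with $\operatorname{Bern}(\frac12+\Delta)$ outcomes. This number depends only on known parameters. The tracking probability is

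$$
x_s=\frac{1-e^{-w_s}}{1-G_s}.
$$

With this choice, every reliable state contributes evidence proportional to its mass, however often it recurs.

**Algorithm 1: `Track-States`**

1. **Input:** an action and parameters $v,\lambda$.
2. Set all $Z_s=1$. Open a probe at each $s\in\mathcal S_0$ independently with probability $x_s$.
3. Play the action for $\operatorname{Poi}(6v/\Delta^2)$ rounds, auditing exactly the visits to open probes.
4. **If** continuing would exceed $12v/\Delta^2$ rounds or $K_0\lambda[\tau_0+\tau(v)^2]/\Delta^2$ audits, **then** stop and reject.
5. **Return:** accept if $\prod_sW_s\ge e^\lambda$, and reject otherwise.

**Proposition 1 (Single-action test).** *There is a universal $K_0$ with the following property. If $\lambda\bar\tau\le\rho v/1344$, then every $x_s$ lies in $[0,1]$. Algorithm 1 accepts any given suboptimal action with probability at most $e^{-\lambda}$, and it rejects the optimal action with probability at most $3e^{-\lambda}$.*

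Appendix A.1 proves this through an exact identity for the inverse score.

### 4.2 Finite-time error under both budgets

The geometric schedule of median elimination [14] combines these tests without a factor $\log d$.

**Theorem 1 (Achievable rate).** *A policy using at most $T$ rounds and $M$ audits on every path gives*

$$
\varepsilon^\star\le8\exp\{-c\,\mathcal I(n,N/96)\}.
$$

See Appendix A.2. Taking $\mathcal S_0$ to be the union of the candidate sets, the guarantee applies to every reliability family in [1] with signed-coordinate signals. It does not depend on the number of sets.

## 5 Adaptive limits and recurrence sensitivity

### 5.1 A matching converse

Define

$$
g(u)=\tfrac12\left[(1+2\Delta)^{1+u}+(1-2\Delta)^{1+u}\right]-1 .
$$

Then $g(u)>0$ for $u>0$, and $g(1)=4\Delta^2$. The next result limits the information per audit in terms of recurrence.

**Proposition 2 (Information per audit).** *Let $U\subseteq\mathcal S_0$ have $\mu(U)\ge\rho$ and state masses at most $\bar\mu$. There are an integer $b\ge\mu(U)/(3\rho)$ and a prior on $\{C\in\mathcal C:C\subseteq U\}$ with the following property.*

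*Fix $(j,\theta)$ and a policy that plays coordinate $j$ at most $t$ times. Let $Q$ be its transcript law under $(C,j,\theta)$, averaged over the prior. Let $P_0$ be its law under fair outcomes. Let $\bar D$ be the $P_0$-expected number of audits of coordinate $j$ at states in $U$. For every $0<u\le1$,*

$$
\operatorname{KL}(P_0\Vert Q)\le K\Delta^2\bar D\,\min\left\{\frac1b,\ \frac{(1+\Delta^2t\bar\mu)\,e^{g(u)t\bar\mu}}{b^{1+u}}\right\}.
$$

Appendix A.3 uses stopped likelihood martingales, so repeated states need not be excluded.

**Theorem 2 (Adaptive lower bound).** *For all parameters in Section 3,*

$$
\frac{R_T^\star}{\rho\Delta T}\ \ge\ \varepsilon^\star\ \ge\ \frac1{16}\exp\{-K\,\mathcal I(n,21N)\}.
$$

The proof hides the reliable set among the states below a suitable frequency threshold (Appendix A.4).

**Corollary 1 (Missing-mass law).** *Let $0<\delta\le1/32$. Error at most $\delta$ requires*

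$$
M\ge c\,\frac d{\Delta^2}\left[\tau^\star+\frac{\mathsf m(v)^2}{\rho^2}\right]\log\frac1\delta,
\qquad
T\ge c\,\frac d{\Delta^2}\left[\frac1\rho+\frac{\mathsf m(v)}{\rho^2}\right]\log\frac1\delta,
$$

*with $v=21T\Delta^2/d$. The same two conditions are sufficient with $K$ in place of $c$ and $v=T\Delta^2/(96d)$.*

*The necessary conditions also apply to $R_T^\star\le\delta\rho\Delta T$. The sufficient conditions give this regret bound if they hold with $T$ replaced throughout by $\delta T/16$.*

See Appendix A.5. Missing mass enters the time requirement linearly and the audit requirement quadratically. An audit can be reserved for rare states, whereas a round cannot.

### 5.2 Uniform and power-law states

For the diffuse class, $\tau^\star=1/\rho$ and $\tau(v)=\tau^\star e^{-v/L}$. When $M\le T$, substitution in Theorems 1 and 2 gives

$$
\frac1{16}\exp\left\{-\frac{Kn}{\tau^\star+(\tau^\star)^2e^{-42N/L}}\right\}
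\le\varepsilon^\star\le
8\exp\left\{-\frac{cn}{\tau^\star+(\tau^\star)^2e^{-N/(96L)}}\right\}.
$$

The quadratic scale therefore persists for $T\le dL/\Delta^2$, when each state may already have appeared many times. Up to numerical constants, this extends the converse in [1, Theorem 3], which assumes $L\ge8T^2$ and $d\ge32$. The linear scale holds once $T\ge96\,dL\log(\tau^\star)/\Delta^2$.

Long tails give a polynomial tradeoff. Fix $0<\alpha<1$, let $\mu(s)\propto s^{-1/\alpha}$ on a sufficiently large alphabet, and take $\mathcal S_0=\{s:\mu(s)\le\rho\}$ with $\rho$ small. Integral comparison gives $\tau_0\asymp\rho^{-\alpha}$ and $\mathsf m(v)\asymp v^{\alpha-1}$ for $v\ge1/\rho$. At a fixed small error, identification becomes feasible at $N\asymp\rho^{-2/(2-\alpha)}$. Beyond that point, the required budget is

$$
M\asymp\frac d{\Delta^2}\left[\rho^{-\alpha}+\rho^{-2}N^{-2(1-\alpha)}\right],
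$$

with constants depending on $\alpha$ and the error.

### 5.3 Exact regret and the cost of timing

For uniform states, the constant inside $\mathsf m$ appears in an exponent. The next theorem locates the transition exactly.

**Theorem 3 (Exact diffuse regret).** *Fix $d$, $\Delta$, and $1<\beta<2$. Consider diffuse classes with $\rho=k/L\to0$, $\min\{M,L\}=\rho^{-\beta+o(1)}$, and $T\le L\rho^{-O(1)}$. Put*

$$
\kappa=\max_{\beta-1\le u\le1}\frac{1+u-\beta}{g(u)},\qquad t^\star=\kappa L\log(1/\rho).
$$

*Then*

$$
R_T^\star=(1+o(1))\,\frac{\rho\Delta}d\sum_{i=1}^d\min\{T,\,it^\star\}.
$$

*If each state is revealed before the action, with the same definition of regret, the minimax regret is $(1+o(1))\rho\Delta\min\{T,t^\star\}$.*

Appendix A.6 gives the proof. For $T\ge dt^\star$, the first formula becomes

$$
R_T^\star\sim\frac{d+1}2\,\kappa\Delta\,k\log(L/k).
$$

The factor $(d+1)/2$ is the cost of timing. A learner who sees the state first can test all coordinates at once on disjoint sets of states.

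As $\Delta\to0$, the quantity $2\Delta^2\kappa$ tends to $(\sqrt\beta-\sqrt{\beta-1})^2$ for $\beta\le4/3$ and to $1-\beta/2$ for $\beta\ge4/3$. This is the boundary of [9, 10] in the present variables.

**Scope.** All results assume signed-coordinate signals and known $\mu,\rho,\Delta$. For general state laws, they determine identification complexity and the budgets needed for a fixed regret fraction. The exact regret constant is proved only in the regime of Theorem 3.

## A Proofs

### A.1 Proof of Proposition 1

We first ignore the caps in step 4. The visit counts of different states are then independent Poisson variables, so the probes are independent.

**Score identities.** Consider one probe and omit the subscript $s$. Note that $\gamma\le1/8$. Let $\mathbb E_0$ refer to fair outcomes and $\mathbb E_1$ to $\operatorname{Bern}(\frac12+\Delta)$ outcomes. The final value $Z$ is their likelihood ratio, so $G=\mathbb E_0[Z/W]$. Taking expectations in $(1-\gamma)/W+\gamma Z/W=1$ gives

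$$
\mathbb E_0[1/W]=1+\frac\gamma{1-\gamma}(1-G).\tag{1}
$$

Define the convex nonnegative function

$$
\varphi(z)=1+(1-\gamma)(z-1)-\frac z{1-\gamma+\gamma z}=\frac{\gamma(1-\gamma)(z-1)^2}{1-\gamma+\gamma z}.
$$

For $z\ge2$ we have $\varphi(z)/z\ge\min\{1,\gamma z\}/16$. Since $\mathbb E_0Z=1$,

$$
1-G=\mathbb E_0\varphi(Z)\ge\tfrac1{16}\,\mathbb E_1\big[\min\{1,\gamma Z\}\mathbf 1\{Z\ge2\}\big].\tag{2}
$$

Both (1) and (2) also hold for a probe that never closes.

**Evidence from one probe.** We claim that

$$
1-G\ge\tfrac1{112}\min\{1,\gamma(e^{2r}-1)\},\qquad G\le3e^{-w-2}+\gamma^{-1/2}e^{-3r}.\tag{3}
$$

One likelihood factor $\xi=1+2\Delta(2Y-1)$ lies in $[1/2,3/2]$ and satisfies

$$
\mathbb E_0\xi^{1/2}=\mathbb E_1\xi^{-1/2}\le1-\Delta^2/2.\tag{4}
$$

Let $Z'$ be the product over all visits, ignoring closure. By (4) and the Poisson generating function, $\mathbb E_1(Z')^{-1/2}\le e^{-3r}$. By change of measure, the probe closes at its lower boundary with $P_1$-probability at most $e^{-w-2}$.

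Suppose $r>1$. Markov's inequality gives $P_1(Z'<e^{2r})\le e^{-2}$. Hence $Z\ge\min\{e^{2r},1/\gamma\}\ge2$ with $P_1$-probability at least $1-2e^{-2}>1/2$. The first inequality in (3) follows from (2).

Suppose $r\le1$. Realize the visits as a Poisson process on $[0,1]$. Let $\sigma$ be the first exit of the likelihood ratio from $(1/2,2)$, truncated at time one, and let $p$ be the $P_0$-probability of exit. The probe is open until $\sigma$, and each audit up to then has conditional variance at least $\Delta^2$. Therefore

$$
\mathbb E_0(Z(\sigma)-1)^2\ge\max\{p/4,\ 6r\,\mathbb E_0\sigma\}\ge\max\{p/4,\ 6r(1-p)\}\ge r/8.
$$

Also $Z(\sigma)\le3$, and $\varphi(z)\ge\gamma(z-1)^2/2$ on $[0,3]$. Conditional Jensen gives $1-G\ge\mathbb E_0\varphi(Z(\sigma))\ge\gamma r/16$. Since $e^{2r}-1\le7r$, the first inequality follows again.

For the second inequality, $1/W\le8/7$ after a lower exit and $1/W\le e^{-w-2}$ after an upper exit. Without an exit, $1/W\le(\gamma Z')^{-1/2}$ by the arithmetic–geometric mean inequality. Taking $P_1$-expectations proves (3).

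**Valid tracking probabilities.** Since $\gamma_s\ge e^{-r_s}/(8\bar\tau)$,

$$
1-G_s\ge\frac1{112}\min\left\{1,\frac{\sinh r_s}{4\bar\tau}\right\}.\tag{5}
$$

The hypothesis gives $w_s\le r_s/(448\bar\tau)$. If $w_s\le1/112$, then (5) yields $1-G_s\ge w_s\ge1-e^{-w_s}$. Otherwise $r_s\ge\max\{4\bar\tau,w_s\}$, and (3) yields

$$
G_s\le e^{-w_s}\left(3e^{-2}+\sqrt{8\bar\tau}\,e^{-6\bar\tau}\right)\le e^{-w_s}.
$$

In both cases $x_s\le1$.

**Testing errors.** For a suboptimal action, every outcome has mean at most $1/2$. Each $Z_s$ is then a supermartingale, so $\mathbb E\prod_sW_s\le1$. Markov's inequality bounds the acceptance probability by $e^{-\lambda}$. The caps can only reduce it.

For the optimal action, include the tracking coin in the expectation. If $s\in C$, then $\mathbb E[1/W_s]=1-x_s(1-G_s)=e^{-w_s}$. If $s\notin C$, then (1) gives $\mathbb E[1/W_s]\le\exp(8\gamma_sw_s/7)$. The definition of $\gamma_s$ ensures $\sum_s\mu(s)\gamma_s\le\rho/4$. Hence

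$$
\mathbb E\prod_sW_s^{-1}\le\exp(-3\lambda+6\lambda/7)\le e^{-2\lambda}.
$$

The product falls below $e^\lambda$ with probability at most $e^{-\lambda}$.

**The two caps.** Continue with the optimal action. The bound $\Pr\{\operatorname{Poi}(m)>2m\}\le e^{-m/3}$ shows that the round cap is exceeded with probability at most $e^{-\lambda}$.

Let $D_s$ count the audits at $s$. Conditional on tracking $s$, we have $\mathbb Ee^{\Delta^2D_s/2}\le e^{h_s}$, where

$$
h_s=\begin{cases}6r_s,&r_s\le1,\\ w_s+2+\mathbf 1\{s\in C\}\log(8\tau_0),&r_s>1.\end{cases}
$$

The first case bounds $D_s$ by the Poisson visit count. For the second, (4) makes $Z_s^{1/2}e^{\Delta^2D_s/2}$ a supermartingale when $s\notin C$. It makes $Z_s^{-1/2}e^{\Delta^2D_s/2}$ a supermartingale when $s\in C$. Now use $\frac12e^{-w_s-2}\le Z_s\le\frac32e^{w_s+2}/\gamma_s$ and $1/\gamma_s\le8\tau_0$.

Jensen's inequality and averaging over the tracking coin give

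$$
\mathbb Ee^{\Delta^2D_s/(2\tau_0)}\le1+x_s(e^{h_s/\tau_0}-1)\le e^{Kx_sh_s/\tau_0}.\tag{6}
$$

For the last step, $h_s/\tau_0\le6$ if $w_s\le1$, while $x_s\ge1/2$ if $w_s>1$.

By (5), $x_s\le112w_s(1+4\bar\tau/\sinh r_s)$. Together with $x_s\le1$, this gives, in both ranges of $r_s$,

$$
x_sh_s\le Kw_s(1+\bar\tau e^{-r_s})\big(1+\mathbf 1\{s\in C\}\log(8\tau_0)\big).
$$

We have $\sum_sw_s=3\lambda\tau_0$, $\sum_sw_se^{-r_s}=3\lambda\tau(v)$, and $\sum_{s\in C}w_s\le6\lambda$. Consequently,

$$
\sum_sx_sh_s\le K\lambda\big[\tau_0+\bar\tau^2+\bar\tau\log(8\tau_0)\big]\le K\lambda[\tau_0+\tau(v)^2].
$$

Independence, (6), and Markov's inequality give

$$
\Pr\Big\{\tfrac12\Delta^2\sum_sD_s>K\sum_sx_sh_s+\lambda\tau_0\Big\}\le e^{-\lambda}.
$$

For a large universal $K_0$, the audit cap is therefore exceeded with probability at most $e^{-\lambda}$. Adding the three rejection probabilities proves the proposition. $\square$

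### A.2 Proof of Theorem 1

Put $v=N/96$ and $\lambda=c\,\mathcal I(n,v)$, where $c=\min\{1/1344,1/(8K_0)\}$. The bound is trivial for $\lambda<2$, so assume $\lambda\ge2$.

Let $d_i=\lfloor2d/2^i\rfloor$ and begin with all $2d$ actions. At each stage $i\ge0$ with $d_i\ge2$, test every survivor with parameters $(v_i,\lambda_i)=(3/2)^i(v,\lambda)$. Keep the accepted actions, discarding arbitrary ones until at most $d_{i+1}$ remain. Recommend the final survivor, or any action if none remains. Proposition 1 applies at every stage because $\tau(\cdot)$ is decreasing.

Since $\sum_id_i(3/2)^i\le8d$, the policy uses at most $96dv/\Delta^2=T$ rounds. It uses at most $8dK_0\lambda[\tau_0+\tau(v)^2]/\Delta^2\le M$ audits.

The optimum is lost at stage $i$ only if it is rejected or at least $d_{i+1}$ suboptimal actions are accepted. There are at most $d_i-1\le2d_{i+1}$ suboptimal survivors, so Markov's inequality bounds the second probability by $2e^{-\lambda_i}$. The total error is at most

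$$
5\sum_{i\ge0}e^{-\lambda_i}\le5e^{-\lambda}\sum_{i\ge0}e^{-i}\le8e^{-\lambda}.\qquad\square
$$

### A.3 Proof of Proposition 2

**The prior.** Let $a=\mu(U)$ and $b=\lfloor(a/\rho+1)/2\rfloor$. Then $(2b-1)\rho\le a\le3b\rho$. List the masses in $U$ as $\mu_1\ge\mu_2\ge\cdots$, padded with zeros. We have

$$
b\sum_{i\ge1}\mu_{ib}\ge\sum_{l\ge b}\mu_l\ge a-(b-1)\rho\ge b\rho.
$$

Let $q$ be least with $\sum_{i\le q}\mu_{ib}\ge\rho$. Divide the first $qb$ states into consecutive blocks of size $b$. Form $C$ by choosing one uniform state $s_i$ independently from each block. Then

$$
\rho\le\mu(C)\le\mu(s_1)+\sum_{i<q}\mu_{ib}<\mu(s_1)+\rho,
$$

so $C\in\mathcal C$.

Each state belongs to $C$ with probability at most $1/b$. For $U=\mathcal S_0$, averaging the hitting constraints gives $\tau^\star\ge b\ge\tau_0/3$. The weights $\mu(s)/\rho$ give $\tau^\star\le\tau_0$.

**Block likelihoods.** All expectations below are under $P_0$. Let $D_s$ count audits of coordinate $j$ at state $s$. Let $Z_s$ be the running product of $1+2\Delta\theta A(2Y-1)$ over those audits. For a block $H$, put $\bar Z_H=b^{-1}\sum_{s\in H}Z_s$. Policy and state factors cancel from the likelihood ratio, so

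$$
\frac{dQ}{dP_0}=\prod_H\bar Z_H(T),\qquad \operatorname{KL}(P_0\Vert Q)=\sum_H\mathbb E[-\log\bar Z_H(T)].
$$

Each audit increases $-\log Z_s$ by $-\frac12\log(1-4\Delta^2)\le\frac83\Delta^2$ in conditional mean. Convexity of $-\log$ gives $\operatorname{KL}(P_0\Vert Q)\le8\Delta^2\bar D/(3b)$, which is the first bound.

**Reduction to a stopped variance.** Fix a block $H$. Let $\sigma$ be the first exit of $\bar Z_H$ from $(1/2,2)$, truncated at $T$. Then $\bar Z_H(\sigma)\in[1/4,3]$ and $Z_s(\sigma)\le3b$ for $s\in H$. At most one $Z_s$ changes per round, so these martingales are orthogonal:

$$
V:=\mathbb E(\bar Z_H(\sigma)-1)^2=b^{-2}\sum_{s\in H}\mathbb E(Z_s(\sigma)-1)^2.\tag{7}
$$

The inequality $z-1-\log z\le(z-1)^2/z$ gives $\mathbb E[-\log\bar Z_H(\sigma)]\le4V$. Chebyshev's inequality gives $P_0(\sigma<T)\le4V$.

The ratio $\bar Z_H(T)/\bar Z_H(\sigma)$ is a convex combination of the ratios $Z_s(T)/Z_s(\sigma)$, with weights known at $\sigma$. Given that history, the expected number of further audits at $(j,s)$ is at most $t\bar\mu$. A second use of convexity yields

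$$
\mathbb E[-\log\bar Z_H(T)]\le4V\left(1+\tfrac83\Delta^2t\bar\mu\right).\tag{8}
$$

**Charging the variance to audits.** Let $\sigma_s$ be the earlier of $\sigma$ and the first time $Z_s\ge2$. Each audit up to $\sigma_s$ has conditional variance at most $16\Delta^2$. Hence

$$
V_s:=\mathbb E(Z_s(\sigma_s)-1)^2\le16\Delta^2\,\mathbb ED_s.
$$

The event $F=\{Z_s(\sigma_s)\ge2\}$ has probability at most $V_s$. Outside $F$, we have $\sigma_s=\sigma$.

A play of coordinate $j$ meets state $s$ with probability at most $\bar\mu$. It therefore multiplies $Z_s^{1+u}$ by at most $1+g(u)\bar\mu$ in conditional mean. If $T_j(\cdot)$ is the running play count, then $Z_s^{1+u}e^{-g(u)\bar\mu T_j}$ is a supermartingale. Since $Z_s(\sigma_s)\le3$, optional stopping gives

$$
\mathbb E[Z_s(\sigma)^2\mathbf 1_F]\le(3b)^{1-u}\,\mathbb E[Z_s(\sigma)^{1+u}\mathbf 1_F]\le9b^{1-u}e^{g(u)t\bar\mu}V_s.
$$

Using $(z-1)^2\le1+z^2$ on $F$, we obtain

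$$
\mathbb E(Z_s(\sigma)-1)^2\le176\,\Delta^2b^{1-u}e^{g(u)t\bar\mu}\,\mathbb ED_s.
$$

Substituting in (7) and (8) and summing over blocks proves the second bound.

If states precede actions, the same proof applies to a policy that runs for at most $t$ rounds, with $T_j$ replaced by the round count. $\square$

### A.4 Proof of Theorem 2

Recommending the action of a uniformly random round has error at most $\mathbb E[R_T]/(\rho\Delta T)$. This proves the first inequality.

**A lightly sampled coordinate.** Fix a policy. On every path, at least half the coordinates receive at most $4T/d$ plays and at most $4M/d$ audits. Let $E_{j,\theta}$ be the event that coordinate $j$ meets both limits and $(j,\theta)$ is not recommended. Averaging gives a pair with $P_0(E_{j,\theta})\ge1/4$.

Halt the policy just before it would exceed either limit on $j$. This preserves the probability of $E_{j,\theta}$ in every environment. For any prior on $C$, data processing and $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$ give

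$$
Q(E_{j,\theta})\ge\tfrac1{16}e^{-4\operatorname{KL}(P_0\Vert Q)},\tag{9}
$$

where the laws now refer to the halted policy. Proposition 2 applies with $t=4T/d$ and $\Delta^2\bar D\le4\min\{n,N\mu(U)\}$.

**Choice of the prior.** Write $\tau=\tau(21N)$. Taking $U=\mathcal S_0$ in the first bound of Proposition 2 gives

$$
\operatorname{KL}(P_0\Vert Q)\le K\min\{n/\tau_0,\ \rho N\}.\tag{10}
$$

If $\tau<21$, this is already at most $K\mathcal I(n,21N)$.

Otherwise, let $U_r=\{s\in\mathcal S_0:N\mu(s)\le r\}$ and $a(r)=\mu(U_r)$. Then

$$
\mathsf m(21N)=21\int_0^\infty e^{-21r}a(r)\,dr\le21\max_{r\ge0}e^{-20r}a(r).
$$

A maximizing $r$ satisfies $e^{-20r}a(r)\ge\rho\tau/21\ge\rho$. Apply the second bound of Proposition 2 with $U=U_r$, $\bar\mu=r/N$, and $u=1$. Since $(1+4r)e^{16r}\le e^{20r}$,

$$
\operatorname{KL}(P_0\Vert Q)\le Ke^{20r}\frac{\rho^2}{a(r)^2}\min\{n,Na(r)\}\le K\min\{n/\tau^2,\ \rho N/\tau\}.\tag{11}
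$$

The smaller of (10) and (11) is at most $K\mathcal I(n,21N)$. Use the corresponding prior in (9). $\square$

### A.5 Proof of Corollary 1

The identification statements rearrange Theorems 1 and 2, using $\tau_0/3\le\tau^\star\le\tau_0$ and $\delta\le1/32$. The regret converse follows from $R_T^\star\ge\rho\Delta T\varepsilon^\star$.

For achievability, the stated conditions force $\delta T/16\ge1$. For large enough $K$, they allow identification with error at most $\delta/8$ in $\lceil\delta T/16\rceil\le\delta T/8$ rounds. Playing the recommendation afterward gives regret at most $4\rho\Delta(\delta T/8+\delta T/8)=\delta\rho\Delta T$. $\square$

### A.6 Proof of Theorem 3

Write $\ell=\log(1/\rho)$.

**Lower bound.** Fix $0<y<\kappa$, and put $t=\lfloor yL\ell\rfloor$ and $T'=\min\{T,dt\}$. For a given policy, let $\sigma_j$ be the round of the $t$th play of coordinate $j$, or infinity if there is none. Stop the policy at $\min\{\sigma_j,T'\}$.

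Apply Proposition 2 with $U=[L]$ and the maximizing $u$ in the definition of $\kappa$. Since $\bar D\le\min\{M,t\}=\rho^{-\beta+o(1)}$,

$$
\operatorname{KL}(P_0\Vert Q)\le\rho^{\,1+u-\beta-yg(u)+o(1)}\to0,
$$

uniformly over policies and $(j,\theta)$. The stopped regret lies in $[0,2\rho\Delta T']$. By Pinsker's inequality, its expectations under $Q$ and $P_0$ differ by $o(\rho\Delta T')$.

Averaged over $\theta$, every action has gap exactly $\rho\Delta$. Averaging over $j$ as well gives Bayes regret at least

$$
\frac{\rho\Delta}d\,\mathbb E_0\sum_j\min\{\sigma_j,T'\}-o(\rho\Delta T').
$$

The $i$th smallest $\sigma_j$ is at least $it$. The sum is therefore at least $\sum_i\min\{T,it\}$, which is itself at least $T'$. Letting $y\uparrow\kappa$ proves the lower bound.

**The policy.** Fix $y>\kappa$. Put $\gamma=\rho/4$ and $x=\min\{1,M/(4dyL\ell)\}$, so that $Lx=\rho^{-\beta+o(1)}$. Visit the coordinates in uniformly random order. Play each for a phase of $\operatorname{Poi}(yL\ell)$ rounds with independent uniform signs.

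In each phase, track every state independently with probability $x$ and audit all its visits. For each candidate sign $\theta$, form $Z_s$ from the factors $1+2\Delta\theta A_t(2Y_t-1)$ and set $W_s=1-\gamma+\gamma Z_s$. Let $G=\mathbb E_1[1/W_s]$ for a tracked reliable state under the correct action, and put $\lambda=kx(1-G)/4$.

At the end of a phase, commit to an action if its product $\prod_sW_s$ is at least $e^\lambda$. If the budget would be exceeded, or all phases end without commitment, play arbitrarily without audits.

As in Appendix A.1, a wrong action passes with probability at most $e^{-\lambda}$. For the optimum, (1) gives

$$
\mathbb E\prod_sW_s^{-1}\le\exp\left\{-x(1-G)\left(k-\frac{L\gamma}{1-\gamma}\right)\right\}\le e^{-2\lambda},
$$

so it fails with probability at most $e^{-\lambda}$.

**Size of the exponent.** For a tracked reliable state, $\log\mathbb E_1Z^u=\ell yg(u)$ for all real $u$. The function $yg$ is finite and differentiable. By the Gärtner–Ellis theorem [15, Theorem 2.3.6], $\ell^{-1}\log Z$ obeys a large-deviation principle with speed $\ell$ and rate $\Lambda^*(p)=\sup_u[up-yg(u)]$. Apply Varadhan's lemma [15, Theorem 4.3.1] to the continuous function $\min\{0,p-1\}$, which is bounded above. This gives

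$$
\frac1\ell\log\mathbb E_1\min\{1,\rho Z\}\ \longrightarrow\ \sup_p\min_{0\le u\le1}\big[u(p-1)-\Lambda^*(p)\big]=\min_{0\le u\le1}[yg(u)-u].
$$

The equality uses the minimax theorem, since the expression is concave in $p$ and affine in $u$ on a compact interval.

Because $y>\kappa$ and $\beta>1$, the limit equals $1-\beta+\eta$ for some $\eta>0$. By (2) and $\beta<2$,

$$
1-G\ge\tfrac1{16}\big(\mathbb E_1\min\{1,\gamma Z\}-2\gamma\big)\ge\rho^{\,\beta-1-\eta+o(1)}.
$$

As $kx=\rho^{1-\beta+o(1)}$, we obtain $\lambda\ge\rho^{-\eta+o(1)}$.

**Budget and regret.** A phase tracks more than $2Lx$ states with probability at most $e^{-Lx/3}$. Otherwise its audit count is conditionally Poisson with mean at most $M/(2d)$. It then exceeds $M/d$ with probability at most $e^{-M/(6d)}$. Thus the probability of any testing error or budget overflow is smaller than every power of $\rho$. Since $T\le L\rho^{-O(1)}$, these events contribute $o(\rho\Delta\min\{T,t^\star\})$ to regret.

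Outside these events, regret stops at the end of the phase for $J$. Uniform signs are independent of the phase lengths and cost $\rho\Delta$ per round in expectation. Jensen's inequality bounds this part of the regret by

$$
\frac{\rho\Delta}d\sum_{i=1}^d\min\{T,\,iyL\ell\}.
$$

Letting $y\downarrow\kappa$ proves the upper bound.

**States revealed first.** For the lower bound, take $y<\kappa$, stop after $\min\{T,\lfloor yL\ell\rfloor\}$ rounds, and use the last paragraph of Appendix A.3. The divergence again tends to zero, so Bayes regret is $(1-o(1))\rho\Delta$ per round over this period.

For the upper bound, take $y>\kappa$ and run a single phase. Assign each tracked state an independent uniform coordinate, and play that coordinate whenever the state appears. Use uniform signs in all rounds. Every coordinate is then tested with tracking probability $x/d$. This divides $\lambda$ by the constant $d$, and the other estimates are unchanged. The regret is at most $(1+o(1))\rho\Delta\min\{T,yL\ell\}$. Letting $y\to\kappa$ in both bounds completes the proof. $\square$
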